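# The Best Way to Chisel: Optimal Interactive Subgroup Selection via the Inverse First-Passage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Chiseling* (Cheng, Spector and Janson, 2025) selects a subgroup by shrinking a region of covariate space, learning from the points that fall out and testing on those that remain. It is valid for every way of shrinking. We ask how good the best way is, and answer this in the high-dimensional isotropic Gaussian linear model. The largest attainable subgroup mean is that of a Brownian motion conditioned to survive a barrier that makes its lifetime uniform. One strategy attains it at every stopping point: refit ridge regression and remove the lowest-scoring point. No other learner or look-ahead does asymptotically better. At the detection threshold, this greedy strategy is also the most powerful one, even when the error budget is spent adaptively. For a single test, its efficiency relative to the best data splitting is a constant, which we characterize exactly and prove to lie between 1.58 and 1.71. Untarnished subgroups built by any other means can add at most 12% more.

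## 1 Introduction

### 1.1 Motivation

Suppose one study must both find a subgroup with positive mean response and certify it. Data splitting assigns the two tasks to separate parts of the sample. Cheng, Spector and Janson (2025), hereafter CSJ, showed that an analyst can instead shrink a region step by step, guided by the points already excluded. The points still inside are *untarnished*: they behave like a fresh sample from the region. Any learner may guide the shrinking, and CSJ's simulations show large gains over splitting.

This freedom raises a question that simulations cannot settle: *what is the best that any chiseling can do?* Each cut discards part of the population for good, uses up a test point, and determines what is learned next. A far-sighted analyst might sacrifice promising points because they are informative, or spare unpromising ones whose fitted values may yet rise. The optimal strategy solves a control problem whose state is a posterior distribution together with an arbitrary subset of $\mathbb R^d$. CSJ list better shrinking and better initialization as future directions, but no benchmark says how much there is to gain.

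### 1.2 Our contribution

We solve this control problem asymptotically in the isotropic Gaussian linear model. Theorem 3.1 bounds the utility and the mean of every chiseled subgroup, and shows that CSJ's default shrinking rule attains the bounds. It covers signals ranging from undetectable ones to ones of which a constant fraction can be learned.

Proposition 3.2 bounds all untarnished subgroups, chiseled or not. At the detection threshold, Theorem 3.4 gives the optimal power and expected utility of a single test, and hence the efficiency of chiseling relative to splitting. Theorem 3.7 extends the optimality for power to adaptive sequential tests.

### 1.3 Related work

**Power of interactive tests.** CSJ prove validity and compare methods numerically. Chakraborty, Lee and Katsevich (2026) compute the power of one-shot masking methods for multiple testing. Li et al. (2026) do so for an iteratively refitted BONuS procedure with a specified learner. Chao and Fithian (2021) prove that a greedy unmasking order is optimal when the relevant probabilities are known, so that nothing has to be learned. We optimize over all strategies in a problem where revealed points both train the learner and leave the test set. Kim and Ramdas (2024) quantify the cost of splitting for global tests.

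**The inverse first-passage problem.** Anulova (1980) showed that Brownian motion can be given any lifetime distribution by a suitable barrier. We rely on the solution of Ekström and Janson (2016). Beiglböck et al. (2018) show that barrier times optimize various functionals among stopping times with a given law. Related limits arise when extreme particles are removed from a system of independent Brownian motions (Atar, 2020; Klump, 2023). Our upper bound alternates free evolution with cutting, as in Durrett and Remenik (2011). What is new here is the reduction of chiseling to this problem. All of our "particles" are driven by one regression fit, whose training set the analyst controls.

**High-dimensional regression.** The learning curve of ridge regression is classical (see Dobriban and Wager, 2018), as is the concentration of spectral statistics (Guionnet and Zeitouni, 2000). Orthogonal updates also produce Brownian limits in incremental message passing (Montanari, 2019).

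## 2 Problem statement: optimal chiseling

We observe $n$ points that, given $\beta$, are i.i.d. from
$$X\sim N(0,I_d),\qquad Y=\beta^\top X+\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X.$$
The cutoff is $0$. To express that the direction of $\beta$ is unknown, we draw $\beta\sim N(0,\rho^2I_d/d)$. The analyst may know everything about the model except $\beta$.

Write $\int_A f$ for the integral of $f$ over $A$ under the covariate distribution. A subgroup $A$ has mass $\mathrm{Vol}(A)=\int_A1$, utility $\mathcal U(A)=\int_A\beta^\top x$, and mean $\mu(A)=\mathcal U(A)/\mathrm{Vol}(A)$.

**Assumption 2.1 (Scaling).** $n\rho^2\to\infty$, $\;n\rho^2/d\to\gamma\in[0,\infty)$, and $\rho\to\bar\rho\in[0,\infty)$.

This forces $n,d\to\infty$. Following CSJ, we give each point an extra independent covariate $U\sim\mathrm{Unif}[0,1]$, so that random splitting is itself a form of shrinking.

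**Definition 2.2 (Untarnished pair).** Let $\mathcal F$ be a sub-$\sigma$-algebra of that generated by the data and independent auxiliary randomness. A region $R\subseteq\mathbb R^d\times[0,1]$ and $\mathcal F$ form an *untarnished pair* if:

1. $R$ and the points outside $R$ are $\mathcal F$-measurable;
2. for every $\beta$, given $\mathcal F$, the points inside $R$ are i.i.d. from the population conditioned on $R$.

We write $K$ for the number of points outside $R$, and $t=K/n$.

A chiseling step picks a score $f$ and a cap $c\le\infty$ from the revealed data. It intersects the region with $\{f>c\wedge\min f\}$, the minimum being over unrevealed points, and reveals the points that fall out.

**Definition 2.3 (Strategy).** A *strategy* is a possibly randomized rule that performs chiseling steps, boundedly many for each $n$, until all points are revealed. Each score is either a function of $X$ or equal to $U$. A *stopped region* is the region at a stopping time of the run.

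Every region has the form $A\times(1-w,1]$. Here $A$ is the subgroup that would be reported, and $1-w$ is the share split off at random. We break ties by the first coordinate of $X$, which only inserts intermediate regions into the run (cf. CSJ, Appendices C.3 and E.4).

Let $R_k=A_k\times(1-w_k,1]$ and $\mathcal F_k$ be the region and the information just after the $k$th point is revealed. Every stopped region satisfies $R_{K+1}\subseteq R\subseteq R_K$. We use two results of CSJ.

- **(C1)** Every stopped region forms an untarnished pair with the information then available (their Corollary 3.3).
- **(C2)** $\mathrm{Vol}(R_1),\dots,\mathrm{Vol}(R_n)$ are distributed as $n$ independent uniforms sorted in decreasing order (their Appendix E.4; see also Fraser, 1951). Hence $\max_k|\mathrm{Vol}(R_k)-(1-k/n)|\to0$ in probability.

We also keep CSJ's lower bound on the size of a tested sample.

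**Constraint 2.4 (Minimum sample size).** $t\le1-\pi_0$ for a fixed $\pi_0>0$.

Let $\lambda=d/\rho^2$. The ridge fit to a set $S$ of revealed points is
$$\hat\beta=\Sigma_S\sum_{i\in S}X_iY_i,\qquad \Sigma_S=\Big(\lambda I_d+\sum_{i\in S}X_iX_i^\top\Big)^{-1}.$$

**Definition 2.5 (Greedy chiseling).** For $p\in[0,1)$, the *$p$-greedy* strategy first reveals $\max\{1,\lfloor pn\rfloor\}$ points at random. Each later step uses the score $\hat\beta^\top x$, refitted to all revealed points, with no cap.

**Notation and conventions.** $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\psi(v)=\varphi(\Phi^{-1}(v))=\psi(1-v)$. For standard normal $G$ and any event $E$,
$$\mathbb E[G;E]\le\psi(\mathbb P(E)),\tag{1}$$
with equality for upper tails. Probabilities average over $\beta$. Strategies may depend arbitrarily on $n$, so all $o_P(1)$ statements hold uniformly over strategies.

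## 3 Main results

### 3.1 Overview of our approach

Pick a member $x$ of the population at random and follow its fitted value $\hat\beta^\top x$ as points are revealed. Three facts drive the analysis.

First, all subsets of the sample of a given size are almost equally informative. The fitted value is therefore a Brownian motion run on a clock that the analyst cannot alter. Second, the next update of $\hat\beta$ is spread over so many directions that no set chosen now can anticipate it. The analyst can only decide when to kill each path. Third, by (C2), learning from a fraction $t$ of the sample requires killing a fraction $t$ of the paths.

The problem is thus to kill Brownian paths at a prescribed rate while leaving the survivors as high as possible.

### 3.2 The killed Brownian motion

Fitted values have scale $r=\rho^2\sqrt{n/d}$. The clock $q:[0,1]\to[0,1/\gamma)$ is defined by
$$t=\frac{q(t)}{1-\gamma q(t)}+\bar\rho^{\,2}q(t).\tag{2}$$
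It is strictly increasing and $1$-Lipschitz. Let $W_t=B_{q(t)}$, where $B$ is a standard Brownian motion.

A *barrier* is an upper semicontinuous function $b$ with values in $[-\infty,\infty]$. Its killing time is $\sigma=\inf\{t>0:W_t\le b(t)\}$. For each $p\in[0,1)$, some barrier has a killing time $\sigma_p$ that is uniform on $[p,1]$ (Lemma A.1). Define
$$g_p(t)=\mathbb P(\sigma_p>t)=\min\Big\{1,\frac{1-t}{1-p}\Big\},\qquad H(p,t)=\mathbb E[W_t;\ \sigma_p>t].$$

### 3.3 Greedy chiseling is optimal

**Theorem 3.1 (Optimal chiseling).** Let Assumption 2.1 hold, and let $A\times(1-w,1]$ be a stopped region satisfying Constraint 2.4.

1. For every strategy,
$$\frac{\mathcal U(A)}r\le H(1-w,t)+o_P(1),\qquad \frac{\mu(A)}r\le\frac{H(0,t)}{1-t}+o_P(1).$$
2. For the $p$-greedy strategy,
$$\frac{\mathcal U(A)}r=H(p,t)+o_P(1),\qquad \frac{\mu(A)}r=\frac{H(p,t)}{g_p(t)}+o_P(1).$$

The proof is in Appendix A.2. Thus $0$-greedy chiseling maximizes the subgroup mean at every test sample size simultaneously. Among strategies that split off a share $p$ at random, at whatever times, $p$-greedy chiseling maximizes utility.

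### 3.4 Untarnished subgroups in general

A chiseled piece can never be put back, and CSJ ask whether some technique could restore it. The next bound applies to any technique that leaves the final region untarnished.

**Proposition 3.2 (Bound for all untarnished subgroups).** Under Assumption 2.1, every untarnished pair satisfying Constraint 2.4 has
$$\frac{\mu(R)}r\le\frac{\sqrt{q(t)}\,\psi(t)}{1-t}+o_P(1).$$

We prove this in Appendix A.3.

### 3.5 The efficiency of chiseling relative to data splitting

Power is nontrivial when $\rho^2$ is of order $\sqrt d/n$, the detection rate for dense alternatives (Ingster, Tsybakov and Verzelen, 2010).

**Assumption 3.3 (Detection threshold).** $n\rho^2/\sqrt d\to s\in(0,\infty)$ and $\log n\ll d\ll n^2$.

This implies Assumption 2.1, with $q(t)=t$ and $\sqrt n\,r\to s$. Fix $\alpha<1/2$ and let $z=\Phi^{-1}(1-\alpha)$. A *single test* reports a region if the one-sided $t$-statistic of the points inside it exceeds $z$. Its *power* is the probability of a report. By *data splitting* we mean any choice of subgroup from a random training sample of any fixed size. Define
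$$\kappa_{\rm ds}=\max_{0<v<1}\frac{\psi(v)}{2\sqrt v},\qquad \kappa=\max_{0<t<1}\frac{H(0,t)}{\sqrt{1-t}},\qquad \kappa_{\rm ut}=\max_{0<t<1}\psi(t)\sqrt{\frac t{1-t}}.$$

**Theorem 3.4 (Optimal power and expected utility).** Let Assumption 3.3 hold, and consider single tests satisfying Constraint 2.4 with $\pi_0$ sufficiently small.

1. The largest limiting power of chiseling is $\Phi(\kappa s-z)$. It is attained by $0$-greedy chiseling stopped at a maximizer $t^*$ in the definition of $\kappa$.
2. The largest limiting power of data splitting is $\Phi(\kappa_{\rm ds}s-z)$.
3. No untarnished pair has limiting power above $\Phi(\kappa_{\rm ut}s-z)$.
4. The largest limit of $\mathbb E[\mathcal U(A);\ A\text{ is reported}]/r$ under chiseling is
$$\max_{0\le p\le t\le1-\pi_0}H(p,t)\,\Phi\Big(\frac{s(1-p)H(p,t)}{\sqrt{1-t}}-z\Big),$$
attained by $p$-greedy chiseling stopped at $t$, for a maximizing $(p,t)$.

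**Proposition 3.5 (Size of the constants).** $\kappa_{\rm ds}=0.318\ldots$, $\;\kappa_{\rm ut}=0.560\ldots$, and $0.503<\kappa<0.542$.

These are proved in Appendices A.4 and C. Since $s$ is proportional to $n$, the best data splitting needs $\kappa/\kappa_{\rm ds}$ times as many observations as the best chiseling to reach the same power. This ratio does not depend on $\alpha$ or $s$, and
$$1.58<\kappa/\kappa_{\rm ds}<1.71,\qquad \kappa_{\rm ut}/\kappa<1.12 .$$

**Remark 3.6 (Fixed $\beta$).** Parts 1–3 also hold for the minimum power over $\{|\beta|=\rho\}$. Replacing $\beta$ by $\rho\beta/|\beta|$ changes the law of the data by an expected Kullback–Leibler divergence of $\frac n2\mathbb E(|\beta|-\rho)^2\le n\rho^2/d\to0$. So the upper bounds hold for the average power over the sphere. The optimal procedures are rotation equivariant, so their power is constant on it.

### 3.6 Sequential tests

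CSJ's full algorithm tests several stopped regions in turn. A *testing plan* chooses these regions and their levels $\alpha_j$ from the data revealed so far, with $\prod_j(1-\alpha_j)\ge1-\alpha$. As in CSJ, each region satisfies Constraint 2.4 and each level is at least a fixed $\alpha_{\min}>0$. The tests use their truncated normal critical values, recalled in Appendix A.5.

**Theorem 3.7 (Optimality under adaptive testing).** Let Assumption 3.3 hold. For every strategy and testing plan, there is a randomized testing plan under which $0$-greedy chiseling has at least the same power, up to $o(1)$. If the original plan prespecifies its sample sizes and levels, that same plan works.

## 4 Practical considerations

**Initialization.** In this model an initial split never increases limiting power. It can increase utility, because points revealed at random do not shrink the reported subgroup. By Theorem 3.1, all random reveals should be made at the start.

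**Stopping.** Let $b$ be the barrier for $\sigma_0$. It is continuous on $(0,1)$ and $W_{\sigma_0}=b(\sigma_0)$ (Ekström and Janson, Theorems 8.1 and 8.2). Optional stopping gives $H(0,t)=-\int_0^tb$, and differentiating gives
$$b(t^*)=\frac{H(0,t^*)}{2(1-t^*)}>0.$$
So in the limit, the most powerful stopping point has a boundary score equal to half the survivors' mean score, rather than zero. For data splitting, the same condition gives Kelley's (1939) rule of keeping the top 27%.

**Computing $H$.** The recursion in Lemma A.1, run for $L$ equal steps, gives the tail function of the survivors to within $1/(L(1-p))$. It therefore determines $H$ and $\kappa$ to any accuracy. We have only bracketed $\kappa$, with bounds that can be checked from normal tables.

## 5 Discussion

In the isotropic Gaussian linear model, planning ahead brings no asymptotic benefit, and interaction is worth roughly two thirds more data for a single test. Three questions remain open.

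- *Can an untarnished subgroup beat greedy chiseling?* We know only that the best constant lies in $[\kappa,\kappa_{\rm ut}]$.
- *What happens in other models?* With very sparse signals or discrete strata, the choice of revealed points may affect the speed of learning. Our theorems do not cover these cases.
- *What is the best testing plan?* Theorem 3.7 identifies how to shrink, but not how to spend $\alpha$.

## References

- Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* 25.
- Atar, R. (2020). A weak formulation of free boundary problems and its application to hydrodynamic limits of particle systems with selection. arXiv:2011.07535.
- Beiglböck, M., Eder, M., Elgert, C. and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. *Probab. Theory Related Fields* 172.
- Chakraborty, A., Lee, J. and Katsevich, E. (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.
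- Chao, P. and Fithian, W. (2021). AdaPT-GMM: Powerful and robust covariate-assisted multiple testing. arXiv:2106.15812.
- Cheng, N., Spector, A. and Janson, L. (2025). Chiseling: Powerful and valid subgroup selection via interactive machine learning. arXiv:2509.19490.
- Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Ann. Statist.* 46.
- Durrett, R. and Remenik, D. (2011). Brunet–Derrida particle systems, free boundary problems and Wiener–Hopf equations. *Ann. Probab.* 39.
- Ekström, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.* 26. Theorem numbers follow arXiv:1508.07827.
- Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22.
- Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* 5.
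- Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.
- Kelley, T. L. (1939). The selection of upper and lower groups for the validation of test items. *J. Educ. Psychol.* 30.
- Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.
- Klump, A. (2023). The inverse first-passage time problem as hydrodynamic limit of a particle system. *Methodol. Comput. Appl. Probab.* 25.
- Li, Z., Yang, C.-Y., Lei, L., Ho, N. and Fithian, W. (2026). BONuS: Multiple multivariate testing with a data-adaptive test statistic. arXiv:2106.15743, revised version.
- Montanari, A. (2019). Optimization of the Sherrington–Kirkpatrick Hamiltonian. *Proc. FOCS*.

## Appendix A. Proofs of main results

### A.1 Preliminary results

Let $P_\delta u(y)=\mathbb E\,u(y-\sqrt\delta\,G)$ for standard normal $G$. The following lemma is Theorems 2.3, 2.6 and 4.1 of Ekström and Janson (2016), after reflection and the time change $q$.

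**Lemma A.1 (Inverse first passage).** Let $g:[0,1]\to[0,1]$ be nonincreasing and right-continuous, with $g(0)=1$. Some barrier has $\mathbb P(\sigma>t)=g(t)$ for all $t$. For every such barrier and $t>0$, the function $u^g(t,y)=\mathbb P(W_t>y,\sigma>t)$ equals
$$\inf_\tau\ \mathbb E\Big[g\big(q^{-1}(q(t)-\tau)\big)\mathbf 1\{\tau<q(t)\}+\mathbf 1\{\tau=q(t),\,B_{q(t)}\ge y\}\Big],$$
the infimum being over stopping times $\tau\le q(t)$ of $B$. If $g$ is constant on each interval $[t_{i-1},t_i)$ of a finite grid starting at $0$, then
$$u^g(t_i,\cdot)=\min\big\{P_{q(t_i)-q(t_{i-1})}u^g(t_{i-1},\cdot),\ g(t_i)\big\},\qquad u^g(0,y)=\mathbf 1\{y<0\}.$$

Comparing payoffs in the infimum shows that, for $c\in(0,1]$ and $\eta\ge0$,
$$cg\le g'+\eta\text{ on }[0,t]\quad\Longrightarrow\quad c\,u^g(t,\cdot)\le u^{g'}(t,\cdot)+\eta.\tag{3}$$

We pass from tails to means as follows. Suppose $\mathbb ES^2,\mathbb ES'^2\le2$, that $\mathbb P(S>y,E)\le\mathbb P(S'>y,E')+\eta$ for all $y$, and that $\mathbb P(E)\ge\mathbb P(E')-\eta$. Then
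$$\mathbb E[S;E]\le\mathbb E[S';E']+4\sqrt\eta.\tag{4}$$
Indeed, $S$ clipped to $[-T,T]$ has mean $\int_{-T}^T\mathbb P(S>y,E)\,dy-T\,\mathbb P(E)$ on $E$. Clipping changes each mean by at most $1/(2T)$, so the difference is at most $3T\eta+1/T$. Now optimize over $T$.

By (3) and (4), $H$ is continuous in $p\in[0,1)$. By the martingale property and Cauchy–Schwarz, $|H(p,t)-H(p,t')|^2\le|t-t'|/(1-p)$. So $H$ is jointly continuous. Moreover,
$$(1-p)H(p,t)\le H(0,t).\tag{5}$$
For $t\ge p$, apply (3) with $c=1-p$, and then (4) after thinning $\{\sigma_p>t\}$ by an independent coin. For $t<p$ the left side is $0$, and the case $p=t$ shows $H(0,t)\ge0$.

The next four lemmas hold under Assumption 2.1 and are proved in Appendix B. Note that $r^2=nd/\lambda^2$ and $\lambda r^2=n\rho^2$.

**Lemma A.2 (Learning does not depend on the strategy).** For an untarnished pair, let $\hat\beta$ and $\Sigma$ be computed from the points outside $R$, and let $M=\hat\beta/r$.

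(a) $\beta\sim N(\hat\beta,\Sigma)$ given $\mathcal F$, and also given $\mathcal F$ and the covariates inside $R$.

(b) $|M|^2=q(t)+o_P(1)$, and every moment of $|M|$ is bounded.

(c) For any $\mathcal F$-measurable set $E$, the second moment of $\int_E(\beta/r-M)^\top x$ is at most $1/(n\rho^2)$.

For a strategy, write $\hat\beta_k,\Sigma_k,M_k$ for these quantities after $k$ points are revealed. Given an integer $L$, let $k_i=\lfloor in/L\rfloor$. Call an error *negligible* if it tends to $0$ in probability as $n\to\infty$ and then $L\to\infty$.

**Lemma A.3 (Orthogonal increments).** $(M_k)$ is a martingale. For deterministic $j\le k$,
$$\mathrm{Cov}(M_k-M_j\mid\mathcal F_j)\preceq I_d/(n\rho^2),\qquad M_j^\top M_k=q(j/n)+o_P(1).$$
The maxima over $i$ and $k_i\le k\le k_{i+1}$ of $|M_k-M_{k_i}|$ and of $|(M_k-M_{k_i})^\top X|$ are negligible, where $X\sim N(0,I_d)$ is independent of everything else.

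**Lemma A.4 (No anticipation).** Fix $t<t'$, and let $j=\lfloor nt\rfloor$, $k=\lfloor nt'\rfloor$ and $\delta=q(t')-q(t)$. Then
$$\sup_y\Big|\int_{A_j}\Big[\mathbf 1\{M_k^\top x>y\}-\Phi\Big(\frac{M_j^\top x-y}{\sqrt\delta}\Big)\Big]\Big|=o_P(1).$$

**Lemma A.5 (No overcrowding).** Every untarnished pair has $\mathrm{Vol}(R)\ge1-t-o_P(1)$.

### A.2 Proof of Theorem 3.1

**Reduction to a grid.** By (C2), $w\,\mathrm{Vol}(A)=1-t+o_P(1)$. In particular $w\ge\pi_0-o_P(1)$. For $k\le K$ we have $w_k\ge w$, so uniformly in such $k$,
$$\frac{1-t}w-o_P(1)\le\mathrm{Vol}(A)\le\mathrm{Vol}(A_k)\le g_{1-w}(k/n)+o_P(1).\tag{6}$$

Let $i^*=\lfloor Lt\rfloor$, $k^*=k_{i^*}$ and $V_i=\int_{A_{k_i}}M_{k_i}^\top x$. Lemma A.2(c) and Cauchy–Schwarz give
$$|\mathcal U(A)/r-V_{i^*}|\le|M_K-M_{k^*}|+|M_{k^*}|\,\mathrm{Vol}(A_{k^*}\setminus A)^{1/2}+o_P(1).$$
The right side is negligible by Lemma A.3 and (6). Since $H$ is continuous, it suffices to study $V_{i^*}$.

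**Part 1.** Put $p=1-w$ and $u_i(y)=\mathrm{Vol}\{x\in A_{k_i}:M_{k_i}^\top x>y\}$. Let $\delta_i=q(i/L)-q((i-1)/L)$. Since $A_{k_i}\subseteq A_{k_{i-1}}$, Lemma A.4 and (6) give
$$u_i\le\min\{P_{\delta_i}u_{i-1},\ g_p(i/L)\}+o_P(1),\qquad 1\le i\le i^*,$$
uniformly in $y$.

The rest of the argument is pathwise, so it does not matter that $p$ is random. Let $\bar g(\theta)=g_p(\lfloor L\theta\rfloor/L)$, so that $\bar g\le g_p+1/(Lw)$. Induction with the recursion of Lemma A.1, followed by (3), yields
$$u_{i^*}\le u^{\bar g}(i^*/L,\cdot)+o_P(1)\le u^{g_p}(i^*/L,\cdot)+\frac1{Lw}+o_P(1).$$
By (6), $\mathrm{Vol}(A_{k^*})\ge g_p(i^*/L)-1/(Lw)-o_P(1)$. Now (4) shows that $V_{i^*}\le H(p,i^*/L)$ up to a negligible error. This proves the utility bound. Dividing by $\mathrm{Vol}(A)$ and applying (5) proves the bound on $\mu(A)$.

**Part 2.** For $p$-greedy chiseling,
$$A_k=\{x:M_i^\top x>c_i\text{ for all }i<k\},$$
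with data-dependent thresholds $c_i$ that equal $-\infty$ during the initial split. By (C2), $\max_k|\mathrm{Vol}(A_k)-g_p(k/n)|\to0$ in probability. It remains to show, for fixed $t\in(0,1)$ and $k=\lfloor nt\rfloor$, that $\int_{A_k}M_k^\top x\to H(p,t)$ in probability.

Let $S^n$ interpolate linearly the values $S^n_{i/n}=M_i^\top X$, where $X$ is an independent covariate. Given the run of the strategy, $S^n$ is a centered Gaussian process with covariances $M_i^\top M_j$. By Lemma A.3, these converge on each grid, and the oscillation between grid points is negligible. So the conditional law of $S^n$ converges weakly in $C[0,1]$ to that of $W$, in probability.

Every subsequence has a further subsequence along which this convergence and that of the masses hold almost surely. Fix such a realization, so that the $c_i$ are constants. By Skorokhod's theorem we may assume $\|S^n-W\|_\infty\to0$ almost surely.

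Fix $\eta\in(0,t)$, and for $\theta\le t$ define
$$E_n(\theta)=\{S^n_{i/n}>c_i\text{ for all }i\le n\theta\},\qquad N_n(\theta)=\min_{\eta\le i/n\le\theta}(W_{i/n}-c_i).$$
Then $\mathbb P(E_n(\theta))=\mathrm{Vol}(A_{\lfloor n\theta\rfloor+1})=g_p(\theta)+o(1)$, uniformly in $\theta$. The event $\{N_n(\theta)>0\}$ says that $W$ survives a barrier until time $\theta$. Call its probability $g^{(n)}(\theta)$.

These two events can differ only on $E_n(\eta)^c\cup\{|N_n(\theta)|\le\|S^n-W\|_\infty\}$. The first set has probability at most $\eta+o(1)$. The variable $N_n(\theta)$ is either $+\infty$, or $W_\eta$ plus an independent variable, in which case its density is at most $(2\pi q(\eta))^{-1/2}$. So the second set has probability $o(1)$, uniformly in $\theta$.

Hence $|g^{(n)}-g_p|\le\eta+o(1)$ on $[0,t]$. Applying (3) and (4) in both directions gives
$$\big|\mathbb E[W_t;N_n(t)>0]-H(p,t)\big|\le4\sqrt\eta+o(1).$$
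The variables $S^n_{k/n}$ are Gaussian and converge to $W_t$, so they converge in $L^1$. By Cauchy–Schwarz, the expectation above is within $\sqrt\eta+o(1)$ of
$$\mathbb E[S^n_{k/n};E_n(t)]=\int_{A_{k+1}}M_k^\top x=\int_{A_k}M_k^\top x+o(1).$$
Letting $\eta\to0$ finishes the proof. ∎

### A.3 Proof of Proposition 3.2

Let $v=\mathrm{Vol}(R)$. By Lemma A.5, $v\ge1-t-o_P(1)\ge\pi_0-o_P(1)$. Lemma A.2 and (1) give $\mu(R)/r\le\sqrt{q(t)}\,\psi(v)/v+o_P(1)$. The claim follows because $\psi(v)/v$ is continuous and decreasing. ∎

### A.4 Proof of Theorem 3.4

Consider an untarnished pair satisfying Constraint 2.4, and condition on $\beta$ and $\mathcal F$. The terms $\beta^\top X_i$ inside $R$ are i.i.d. with mean $\mu(R)$. Their second moment is at most $|\beta|^2/\mathrm{Vol}(R)$, which is $o_P(1)$ by Lemma A.5 because $\rho\to0$. Hence the sample variance inside $R$ tends to $1$, and
$$\frac1{\sqrt n}\sum_{\text{inside}}Y_i=\frac1{\sqrt n}\sum_{\text{inside}}\varepsilon_i+\sqrt n\,(1-t)\mu(R)+o_P(1).\tag{7}$$
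The noise term is conditionally $N(0,1-t)$. So the conditional probability of a report is
$$\Phi\big(\sqrt{n(1-t)}\,\mu(R)-z\big)+o_P(1).$$

Parts 1 and 3 now follow from Theorem 3.1, Proposition 3.2 and $\sqrt n\,r\to s$. The maximum defining $\kappa$ is attained because $H(0,t)\le\sqrt t\,\psi(t)$ by (1).

For part 2, let the training sample have size $j=pn$, and let $v=\mathrm{Vol}(A)$. Lemma A.2 applied to $(R_j,\mathcal F_j)$, together with (1), gives $\mathcal U(A)/r\le\sqrt p\,\psi(v)+o_P(1)$. Equality holds for half-spaces $\{\hat\beta_j^\top x>c\}$. Since $1-t=(1-p)v+o_P(1)$,
$$\sqrt{n(1-t)}\,\mu(A)\le s\sqrt{p(1-p)}\,\frac{\psi(v)}{\sqrt v}+o_P(1).$$
Optimizing over $p$ and $v$ gives $\kappa_{\rm ds}s$.

For part 4, let $h=\mathcal U(A)/r$, which is bounded in $L^2$ by Lemma A.2. The expected utility divided by $r$ is
$$\mathbb E\big[h\,\Phi(swh/\sqrt{1-t}-z)\big]+o(1).$$
The integrand is negative for $h<0$ and increasing for $h\ge0$. Also $H(1-w,t)=0$ when $1-w\ge t$. The two parts of Theorem 3.1 now give the bound and its attainment. ∎

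### A.5 Proof of Theorem 3.7

Write $(X_{(k)},Y_{(k)},\varepsilon_{(k)})$ for the $k$th point revealed. Given $\beta$ and all covariates, the choice of each point depends only on the noise of earlier points. So under any strategy the $\varepsilon_{(k)}$ are i.i.d. $N(0,1)$ and independent of $\beta$ and the covariates.

The noise is unobserved, but it has an observable substitute:
$$\xi_k=\frac{Y_{(k)}-\hat\beta_{k-1}^\top X_{(k)}}{\sqrt{1+Q_k}},\qquad Q_k=X_{(k)}^\top\Sigma_{k-1}X_{(k)}.$$
By Lemma A.2(a), $\xi_k$ is $N(0,1)$ and independent of $\mathcal F_{k-1}$.

**Lemma A.6 (Innovations track the noise).** Under Assumption 3.3, $\max_k|\sum_{i\le k}(\xi_i-\varepsilon_{(i)})|=o_P(\sqrt n)$.

The proof is in Appendix B.5.

**The plan.** The $0$-greedy analyst draws an independent coefficient vector and $n$ independent covariates. She runs the competing strategy on this synthetic sample, giving its $k$th revealed point the noise $\xi_k$ from her own run. The synthetic run has the law of a real run of the competitor.

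Whenever the synthetic run performs its $j$th test, with $K_j$ points revealed, she tests her own region $R_{K_j}$ at the same level $\alpha_j$. These decisions use only $\xi_1,\dots,\xi_{K_j}$ and auxiliary randomness, so they form a testing plan. A prespecified plan is reproduced exactly.

The number of tests is bounded in terms of $\alpha_{\min}$. If fewer are run, pad the list with untested copies of $R_{\lfloor(1-\pi_0/2)n\rfloor}$. Let $Z_j$ and $Z_j'$ be the left side of (7) for the $j$th greedy and synthetic regions. Theorem 3.1, (7) and Lemma A.6 give
$$Z_j=\frac1{\sqrt n}\sum_{i>K_j}\xi_i+sH(0,K_j/n)+o_P(1)\ \ge\ Z_j'-o_P(1).\tag{8}$$

**Monotonicity of the tests.** On this scale, CSJ's $j$th test rejects when $Z_j>C_j$, where
$$C_j=\tau_j\,h_{\alpha_j}\Big(\frac{Z_j+\min_{i<j}(C_i-Z_i)}{\tau_j}\Big),\qquad h_a(x)=\big(\Phi^{-1}((1-a)\Phi(x))\big)_+.$$
Here $\tau_j^2$ is $1-K_j/n$ times the sample variance, and an empty minimum is $+\infty$.

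Where $h_a>0$, we have $h_a(x)\le x$ and
$$h_a'(x)=\frac{(\varphi/\Phi)(x)}{(\varphi/\Phi)(h_a(x))}\in[0,1],$$
because $\varphi/\Phi$ is decreasing. Also $h_a(x)-xh_a'(x)$ is bounded over $x$ and $a\ge\alpha_{\min}$. So replacing every $\tau_j$ by $\sqrt{1-K_j/n}$ changes each $C_j$ by $o_P(1)$.

After this replacement, write the slack $C_j-Z_j$ as $\Gamma_j(Z)$. It is the same function in both runs. Since $0\le h_a'\le1$, induction on $j$ shows that $\Gamma_j$ is nonincreasing in every coordinate of $Z$. It also shows that adding $\eta\ge0$ to all coordinates lowers $\Gamma_j$ by at most $\eta$. By (8), therefore, $\Gamma_j(Z)\le\Gamma_j(Z')+o_P(1)$.

Finally, the modified critical value in the synthetic run depends only on its revealed points, because each $Z_i'-Z_j'$ does. Given those points, $Z_j'$ has an independent normal component of variance at least $\pi_0$. So $\mathbb P(|\Gamma_j(Z')|\le\eta)=O(\eta)$. The probability that the synthetic run rejects and the greedy run does not thus tends to $0$. ∎

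## Appendix B. Proofs of supporting lemmas

### B.1 Proof of Lemma A.2

**All subsets are equally informative.** For $S\subseteq[n]=\{1,\dots,n\}$, let $\ell_S=\mathrm{tr}(\Sigma_\emptyset-\Sigma_S)/r^2$. Then $0\le\ell_S\le\sum_i|X_i|^2/(nd)$. We claim that
$$\max_S|\ell_S-q(|S|/n)|=o_P(1).\tag{9}$$

Put $D_S=\mathrm{tr}(I_d-\lambda\Sigma_S)=n\rho^2\ell_S$. Its gradient in the design matrix $\mathbf X_S$ is $2\lambda\mathbf X_S\Sigma_S^2$. In terms of the singular values $a_i$ of $\mathbf X_S$, the squared norm of the gradient is
$$\sum_i\frac{4\lambda^2a_i^2}{(\lambda+a_i^2)^4}\le\frac d\lambda=\rho^2.$$
Gaussian concentration, applied to all $2^n$ subsets, gives $\mathbb E\max_S|D_S-\mathbb ED_S|=O(\rho\sqrt n)=o(n\rho^2)$.

It remains to find $\bar\ell_k=\mathbb E\ell_{[k]}$. We have $D_{[k]}=\sum_{i\le k}X_i^\top\Sigma_{[k]}X_i$. The Sherman–Morrison formula gives $\mathbb ED_{[k]}=k\,\mathbb E[Q/(1+Q)]$, where $Q=X_k^\top\Sigma_{[k-1]}X_k$.

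Given the first $k-1$ covariates, $Q/\rho^2$ has mean $1-D_{[k-1]}/d$ and variance at most $2/d$. Also $0\le D_{[k]}-D_{[k-1]}\le1$ and $\mathrm{Var}\,D_{[k]}\le\rho^2$. With $\gamma_n=n\rho^2/d$, it follows that
$$\bar\ell_k=\frac kn\cdot\frac{1-\gamma_n\bar\ell_k}{1+\rho^2(1-\gamma_n\bar\ell_k)}+O(d^{-1/2})$$
uniformly in $k$. Since $0\le\bar\ell_k\le\min\{1,1/\gamma_n\}$, every limit point of $(k/n,\bar\ell_k)$ solves (2). This proves (9).

**Parts (a) and (c).** Let $\mathcal L_{\rm in}(\beta)$ and $\mathcal L_{\rm out}(\beta)$ be the Gaussian likelihoods of the responses inside and outside $R$. Together, $\mathcal F$ and the inside sample determine the sufficient statistics of the full sample. So the posterior given both is proportional to the prior times $\mathcal L_{\rm out}\mathcal L_{\rm in}$.

By Definition 2.2 and Bayes' rule, this posterior is also proportional to $\mathcal L_{\rm in}$ times the posterior given $\mathcal F$. Dividing by $\mathcal L_{\rm in}>0$ identifies the latter as $N(\hat\beta,\Sigma)$. The inside covariates are independent of $\beta$ given $\mathcal F$, which completes (a).

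Part (c) follows from $\Sigma\preceq I_d/\lambda$ and $|\int_Ex|\le1$.

**Part (b).** Let $M_n$ be the normalized ridge fit to the full sample, and let $S$ index the points outside $R$. By (a), given $\mathcal F$ and the inside covariates,
$$M_n-M\sim N\big(0,(\Sigma_S-\Sigma_{[n]})/r^2\big).$$
This covariance has trace $\ell_{[n]}-\ell_S$ and operator norm at most $1/(n\rho^2)\to0$. By (9), $|M_n-M|^2=q(1)-q(t)+o_P(1)$.

Taking $R$ to be the whole space shows that $|M_n|^2=q(1)+o_P(1)$ and that $|M_n|$ has bounded moments. So does $M=\mathbb E[M_n\mid\mathcal F]$. Finally, $\mathbb E(M^\top(M_n-M))^2\le\mathbb E|M|^2/(n\rho^2)\to0$. Expanding $|M_n|^2$ gives (b). ∎

### B.2 Proof of Lemma A.3

By (C1) and Lemma A.2, $M_k=\mathbb E[\beta/r\mid\mathcal F_k]$. So $(M_k)$ is a martingale, and $\mathrm{Cov}(M_k-M_j\mid\mathcal F_j)\preceq\Sigma_j/r^2\preceq I_d/(n\rho^2)$. This gives $M_j^\top(M_k-M_j)=o_P(1)$, and hence the claim about $M_j^\top M_k$.

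Since moments are bounded and $q$ is $1$-Lipschitz, $\limsup_n\mathbb E|M_{k_{i+1}}-M_{k_i}|^4\le L^{-2}$. Also $\mathbb E(v^\top X)^4=3|v|^4$ for fixed $v$. Apply Doob's $L^4$ inequality on each block and sum over the $L$ blocks. Both maxima then have limiting fourth moment $O(1/L)$. ∎

### B.3 Proof of Lemma A.4

Let $\Delta=M_k-M_j$, and let $\Delta'$ be a conditionally independent copy given $\mathcal F_j$. By Lemma A.3, $\mathbb E(\Delta^\top\Delta')^2\le\mathbb E|\Delta'|^2/(n\rho^2)$. The Gram matrix of $(M_j,\Delta,\Delta')$ therefore converges in probability to $\mathrm{diag}(q(t),\delta,\delta)$.

Fix $y$ and define
$$f_\Delta(x)=\mathbf 1\{(M_j+\Delta)^\top x>y\}-\Phi\big((M_j^\top x-y)/\sqrt\delta\big).$$
The inner product $\langle f_\Delta,f_{\Delta'}\rangle=\int f_\Delta f_{\Delta'}$ is a bounded function of the Gram matrix. It is continuous at the limiting matrix because $\delta>0$. It vanishes there, because the two factors are then independent and centered given $M_j^\top x$. Hence $\mathbb E\langle f_\Delta,f_{\Delta'}\rangle^2\to0$.

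Let $T=\mathbb E[f_\Delta\otimes f_\Delta\mid\mathcal F_j]$. Since $A_j$ is $\mathcal F_j$-measurable,
$$\mathbb E\big[\langle\mathbf 1_{A_j},f_\Delta\rangle^2\mid\mathcal F_j\big]=\langle\mathbf 1_{A_j},T\mathbf 1_{A_j}\rangle\le\|T\|_{\rm HS}=\mathbb E\big[\langle f_\Delta,f_{\Delta'}\rangle^2\mid\mathcal F_j\big]^{1/2}.$$
This proves the claim for each fixed $y$.

Both integrals being compared are monotone in $y$, and the second is $(2\pi\delta)^{-1/2}$-Lipschitz. By Chebyshev's inequality, both are within $O_P(y^{-2})$ of their common limits as $y\to\pm\infty$. A finite grid in $y$ now gives uniformity. ∎

### B.4 Proof of Lemma A.5

Let $N=n-K$ and $(N)_m=N(N-1)\cdots(N-m+1)$. We first show that, for $m\ge2$,
$$\mathbb E\big[(N)_m\,\mathrm{Vol}(R)^{1-m}\big]\le(n)_m,\tag{10}$$
where the integrand is $0$ when $N<m$.

Take nested partitions of the covariate space into $J=2,4,8,\dots$ cells of equal mass, generating the Borel sets up to null sets. Count the ordered $m$-tuples of distinct sample points that share a cell. The expected count is $(n)_mJ^{1-m}$. Given $\mathcal F$, the expected count among points inside $R$ is $(N)_m\sum_C(\mathrm{Vol}(C\cap R)/\mathrm{Vol}(R))^m$, summed over cells $C$. Therefore
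$$\mathbb E\Big[\frac{(N)_m}{\mathrm{Vol}(R)^m}\cdot\frac1J\sum_C\big(J\,\mathrm{Vol}(C\cap R)\big)^m\Big]\le(n)_m.$$
By martingale convergence, the average over cells tends to $\mathrm{Vol}(R)$ as $J\to\infty$. Fatou's lemma gives (10).

On the event $\mathrm{Vol}(R)\le N/n-\eta$, we have $N\ge\eta n$ and $\mathrm{Vol}(R)\le(1-\eta)N/n$. For large $n$, the integrand in (10) is then at least $\frac\eta2(1-\eta)^{1-m}(n)_m$. By Markov's inequality, the event has limiting probability at most $2(1-\eta)^{m-1}/\eta$. Let $m\to\infty$. ∎

### B.5 Proof of Lemma A.6

Let $v_i=\Sigma_{i-1}\sum_{j<i}X_{(j)}$. Given $\mathcal F_{i-1}$ and $X_{(i)}$, Lemma A.2(a) shows that the covariance of $\xi_i$ with $\sum_{j\le i}\varepsilon_{(j)}$ is $(1-v_i^\top X_{(i)})/\sqrt{1+Q_i}$. Later noise terms are independent of $\xi_i$. Hence
$$\mathbb E\Big(\sum_{i\le k}(\xi_i-\varepsilon_{(i)})\Big)^2\le\sum_{i\le n}\mathbb E\big[Q_i+2|v_i^\top X_{(i)}|\big].$$

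We have $\sum_i\mathbb EQ_i\le nd/\lambda=n\rho^2=o(n)$. With $\mathbf X$ the full design matrix, $|v_i|\le\sqrt n\,\|\mathbf X\|_{\rm op}/\lambda$. So $\mathbb E|v_i|^2=O(n(n+d)/\lambda^2)=O(1/d+1/n)$.

Let $e$ be an $\mathcal F_{i-1}$-measurable unit vector. The point $X_{(i)}$ is one of $n-i+1$ draws from $R_{i-1}$, so by (C2),
$$\mathbb P(|e^\top X_{(i)}|>y)\le2\Phi(-y)\,\mathbb E\frac{n-i+1}{\mathrm{Vol}(R_{i-1})}=2n\Phi(-y).$$
Thus $\mathbb E(e^\top X_{(i)})^2=O(\log n)$. By Cauchy–Schwarz and $\log n\ll d$, $\mathbb E|v_i^\top X_{(i)}|\to0$ uniformly in $i$.

The difference of partial sums is therefore $o_P(\sqrt n)$ at each deterministic $k$. Both partial-sum processes are Gaussian random walks, so Donsker tightness makes this uniform in $k$. ∎

## Appendix C. Proof of Proposition 3.5

Here $W$ is standard Brownian motion. Because $-1\le(\log\Phi)''\le0$, the functions $\varphi(c)/(2\sqrt{\Phi(-c)})$ and $\varphi(c)\sqrt{\Phi(c)/\Phi(-c)}$ are log-concave. Their maxima are $\kappa_{\rm ds}\approx0.3182$ at $c\approx0.61$ and $\kappa_{\rm ut}\approx0.5603$ at $c\approx0.88$.

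**Lower bound on $\kappa$.** Take the barrier $b(t)=1.6t-0.9$ for $t\le0.81$, and $-\infty$ afterwards. By the method of images, for $t\le0.81$,
$$F(t):=\mathbb P(\sigma\le t)=\Phi\Big(\frac{1.6t-0.9}{\sqrt t}\Big)+e^{2.88}\,\Phi\Big(-\frac{1.6t+0.9}{\sqrt t}\Big),$$
$$\mathbb E[W_t;\sigma>t]=1.8\,e^{2.88}\,\Phi\Big(-\frac{1.6t+0.9}{\sqrt t}\Big).$$
At $t=0.81$ these are approximately $0.80085$ and $0.23548$.

Let $D(t)=1-t-0.91(1-F(t))$. The inverse Gaussian density $F'$ is unimodal with mode near $0.226$, so $D$ is convex before the mode and concave after it. We have $D(0.1225)>0.0016$ and $0<D'(0.1225)<0.01$, so the tangent there shows $D>0$ up to the mode. Since $D(0.81)>0$, concavity gives $D>0$ on all of $[0,0.81]$.

Put $v=0.91(1-F(0.81))<0.1813$. Then $0.91\,\mathbb P(\sigma>t)\le1-t$ on $[0,1-v]$, with equality at $t=1-v$. By (3) and (4), $H(0,1-v)\ge0.91\times0.2354$. Hence
$$\kappa\ge\frac{0.91\times0.2354}{\sqrt{0.1813}}>0.503.$$

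**Upper bound on $\kappa$.** For $a\in[0,1)$, consider the event
$$E=\{\sigma_0>t\}\cup\big\{\sigma_0\le t,\ W_t-W_{\sigma_0}>\Phi^{-1}(1-a)\sqrt{t-\sigma_0}\big\}.$$
By the strong Markov property and optional stopping, $\mathbb P(E)=1-(1-a)t$ and
$$\mathbb E[W_t;E]=(1-a)H(0,t)+\tfrac23t^{3/2}\psi(a).$$
So (1) gives
$$\frac{H(0,t)}{\sqrt{1-t}}\le G_a(t):=\sqrt{\frac t{1-t}}\cdot\frac{f_a(t)}{1-a},\qquad f_a(t)=\psi((1-a)t)-\tfrac23t\,\psi(a).$$

The function $G_0$ is unimodal with its peak near $0.81$, and it is below $0.541$ at $t=0.72$ and $t=0.885$. This handles all $t$ outside $[0.72,0.885]$.

On that interval take $a=0.05$. Using $\psi'=-\Phi^{-1}$ and $\psi''=-1/\psi$,
$$(\log G_a)''\le\frac1{2(1-t)^2}-\Lambda(t),\qquad\Lambda(t)=\frac{0.95^2}{\psi(0.95t)f_a(t)}+\Big(\frac{f_a'(t)}{f_a(t)}\Big)^2.$$
Both $\Lambda$ and $1/(2(1-t)^2)$ increase on the interval, so the following values show that $G_a$ is log-concave there.

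| Subinterval | $\Lambda$ at left end | $1/(2(1-t)^2)$ at right end |
|---|---|---|
| $[0.720,0.788]$ | 11.21 | 11.12 |
| $[0.788,0.832]$ | 17.81 | 17.72 |
| $[0.832,0.863]$ | 26.73 | 26.64 |
| $[0.863,0.885]$ | 38.22 | 37.81 |

At $t_0=\Phi(0.8)/0.95\approx0.8296$ we have $G_a(t_0)<0.54045$ and $-0.025<(\log G_a)'(t_0)<0$. The tangent to $\log G_a$ at $t_0$ gives $G_a<0.54045\,e^{0.025\times0.11}<0.542$ on the whole interval. ∎
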